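# A Single-Sample Proof of the Generalization Bound for Kernel Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the loss bound for kernel matching pursuit due to Hussain, Shawe-Taylor, Hardoon, and Dhanjal. The original proof cites the Vapnik-Chervonenkis (VC) bound and a theorem on partitions by parallel hyperplanes. We replace the first by an application of the binomial theorem and the second by a short induction. No second sample, symmetrization, or tail inequality is used. The proof gives the bound with leading constant 1 in place of 2, and it also yields the companion bound for sparse kernel canonical correlation analysis.

**Index Terms**—Generalization bounds, growth function, kernel methods, matching pursuit, sample compression.

## I. INTRODUCTION

Matching pursuit [3] approximates a signal by selecting basis functions one at a time. Kernel matching pursuit (KMP) [4] applies this idea to regression, with kernel functions centered at training inputs as the basis. Hussain, Shawe-Taylor, Hardoon, and Dhanjal [1, Th. 4], following [2], bounded the probability that the KMP regressor misses its target by more than a given tolerance. Their bound depends on the number of basis functions and training errors, and is independent of the dimension of the feature space. In this paper we prove it from first principles.

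The main work in the original proof is done by the VC bound, whose proof compares the training sample with a second, independent sample. We show that one sample suffices (Theorem 1). Suppose that, with probability $p$, some function of true loss at least $\epsilon$ makes no error on $n$ random examples. Then each set $J$ of indices is the exact error set of some such function with probability at least $p\epsilon^{|J|}$. The expected number of error sets is therefore at least $p(1+\epsilon)^n$. A linear family produces only polynomially many error sets (Theorem 2), so $p$ is exponentially small. A union bound then gives the result for KMP (Theorem 3).

This argument saves a factor of two. We use the saving to obtain the bound of [1, Th. 9] for sparse kernel canonical correlation analysis, where there are twice as many coefficients (Theorem 4).

Section II compares the argument with earlier proofs.

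## II. RELATED WORK

The proof in [1] has three parts. The first is the VC bound [5] in the form given by Blumer *et al.* [6] (see also [7]). For a class with growth function $B$, it bounds the probability $p$ above by $2B(2n)2^{-\epsilon n/2}$. The second is Anthony's count of partitions by parallel hyperplanes [8]. The third is a union bound over basis points and error points, in the manner of Littlestone and Warmuth [9]. We keep the third part and replace the other two. Compression and VC classes are also combined in [10], but we know of no later proof of this particular theorem.

The VC bound itself has more recent proofs. Catoni [11] integrates an exponential inequality over a shadow sample. Steinke and Zakynthinou [12] and Hellström and Durisi [13] use exponential moments of a randomly split double sample. The closest result to Theorem 1 is due to Portier [14, eq. (4)], who proves $p\le B(2n)2^{-\epsilon n}$. Inserting it into [1] gives the simplest route to the KMP bound that we can assemble from the literature, and already saves the factor of two. All of these arguments introduce a second sample and exchange points between the samples. Theorem 1 does neither, and gives the stronger inequality $p\le B(n)(1+\epsilon)^{-n}$. Table I lists what each route needs once its citations are unfolded.

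**TABLE I. INGREDIENTS OF THREE PROOFS**

| | Proof in [1] | [1] combined with [14] | This paper |
|---|---|---|---|
| Auxiliary randomness | second sample, random swaps | second sample, random swaps | none |
| Bound on $p$ | binomial tail bound, count of swaps | Markov, Jensen, count of swaps | independence, binomial theorem |
| Count of error sets | [8], binomial sum estimate | [8], binomial sum estimate | one induction |
| Last step | union bound | union bound | union bound |

Two older ideas lie behind Theorem 1. Fixing a hypothesis from part of the sample and treating the rest as fresh is the device of [9], although here the fresh points are required to be *errors*. Relating configurations with conflicts to conflict-free configurations of a subsample is in the spirit of Clarkson and Shor [15]. We are not aware of an earlier appearance of the proof given here. The recursion in Theorem 2 is Schläfli's classical one (see Cover [16]), and we claim no novelty for it.

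## III. GENERALIZATION ERROR ANALYSIS

We first prove the two tools and then apply them to KMP. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

### A. Preliminaries

*Definition 1 (Pattern):* Let $\mathcal H$ be a family of measurable subsets of a space $\mathcal Z$, and let $z_1,\dots,z_n\in\mathcal Z$. The *pattern* of $H\in\mathcal H$ is the set $\{i\in[n]: z_i\in H\}$. We write $N$ for the number of distinct patterns of members of $\mathcal H$.

In our application, $H$ is the set of examples on which a regressor errs. An empty pattern then means that the regressor fits all $n$ points.

*Theorem 1 (Single-Sample Bound):* Let $z_1,\dots,z_n$ be drawn independently from $\mathcal D$, and suppose that $\mathcal D(H)\ge\epsilon>0$ for every $H\in\mathcal H$. Then¹

$$
\Pr\{\text{some } H\in\mathcal H \text{ contains none of } z_1,\dots,z_n\}\le\frac{\mathbb E[N]}{(1+\epsilon)^n}.
$$

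*Proof:* Let $p$ be the probability on the left. Fix $J\subseteq[n]$ and first draw the points with indices outside $J$. With probability at least $p$, some $H\in\mathcal H$ misses all of them, since a set that misses all $n$ points misses these. When this happens, fix one such $H$ and draw the points indexed by $J$. With probability at least $\epsilon^{|J|}$ they all fall in $H$, and then the pattern of $H$ is exactly $J$. Hence

$$
\mathbb E[N]=\sum_{J\subseteq[n]}\Pr\{J\text{ is a pattern}\}\ \ge\ \sum_{J\subseteq[n]}p\,\epsilon^{|J|}=p\,(1+\epsilon)^n. \qquad\blacksquare
$$

¹ As usual, the events "$J$ is a pattern" are assumed measurable. In our applications they are projections of measurable sets along a Euclidean coefficient space, so they are measurable for the completed product measure. The choice of $H$ need not be measurable, because it serves only to bound each section of such an event from below in Fubini's theorem.

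*Theorem 2 (Sign Vectors):* Let $g_1,\dots,g_q$ be affine functions on a real affine space of dimension $d$, and let $0<s\le1$. As $\mathbf w$ ranges over the space, the vector $(\mathbb 1(g_j(\mathbf w)>0))_{j\le q}$ takes at most $s^{-d}(1+s)^q$ values.

*Proof:* We use induction on $q$, for all $d$ at once. For $q=0$ there is one vector. For $q\ge1$, the points that give a fixed vector for $g_1,\dots,g_{q-1}$ form a convex set. If that vector extends in two ways, then $g_q$ is positive at one point of the set and nonpositive at another. In that case $\{g_q=0\}$ is a hyperplane that meets the set, so the vector also occurs on this space of dimension $d-1$. The number of vectors is therefore at most

$$
s^{-d}(1+s)^{q-1}+s^{-(d-1)}(1+s)^{q-1}=s^{-d}(1+s)^q. \qquad\blacksquare
$$

### B. Kernel Matching Pursuit

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\mathcal D$ on inputs and real outputs, and let $\kappa$ be a measurable kernel. KMP greedily selects a set $I\subseteq[m]$ of $k$ indices and fits coefficients by least squares. Its output has the form

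$$
f_{\mathbf w}(\mathbf x)=\sum_{i\in I}w_i\,\kappa(\mathbf x_i,\mathbf x),\qquad \mathbf w\in\mathbb R^I. \tag{1}
$$

We use nothing else about the algorithm.

*Definition 2 (Loss):* Fix $\alpha>0$. A function $f$ *errs* on $(\mathbf x,y)$ if $|f(\mathbf x)-y|>\alpha$. Its *error region* is the set of all such examples. Its *true loss* $\ell_\alpha(f)$ is the probability of that region under $\mathcal D$.

For integers $k\ge1$ and $t\ge0$ with $n=m-k-t\ge1$, put

$$
L=(k+1)\log\frac{4en}{k+1}+k\log\frac{em}{k}+t\log\frac{e(m-k)}{t}+\log\frac{2m^2}{\delta}, \tag{2}
$$

where the third term is zero if $t=0$. Call $(k,t)$ *admissible* if the first logarithm is nonnegative, that is, if $4en\ge k+1$. The bound of [1, Th. 4] is $\ell_\alpha(f)\le 2L/n$. Admissibility is implicit there, as we explain after the proof.

*Theorem 3 (KMP Bound):* Fix $\alpha>0$ and $0<\delta<1$. With probability at least $1-\delta$ over $S$, the following holds for all admissible $(k,t)$ and all $I\subseteq[m]$ of size $k$. Every function $f$ of the form (1) that errs on exactly $t$ training examples outside $I$ satisfies

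$$
\ell_\alpha(f)\le\frac{L}{m-k-t}. \tag{3}
$$

In particular, this holds for the output of KMP.

*Proof:* Fix an admissible pair $(k,t)$ and put $\epsilon=L/n$. We may assume $\epsilon<1$, since otherwise (3) cannot fail. All terms of (2) are nonnegative and the second is at least $k$, so $k<n$. Thus $s=(k+1)/(4n)$ is at most 1.

Fix disjoint sets $I,T\subseteq[m]$ of sizes $k$ and $t$, and condition on the examples they index. The family (1) is now fixed, and the other $n$ examples are independent draws from $\mathcal D$. Let $\mathcal H$ consist of the error regions of those $f_{\mathbf w}$ with $\ell_\alpha(f_{\mathbf w})>\epsilon$.

The function $f_{\mathbf w}$ errs on $(\mathbf x_j,y_j)$ exactly when one of the two expressions $\pm(f_{\mathbf w}(\mathbf x_j)-y_j)-\alpha$ is positive. Both are affine in $\mathbf w$. By Theorem 2 with $d=k$ and $q=2n$, the number of patterns on the $n$ examples satisfies

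$$
N\le s^{-k}(1+s)^{2n}\le s^{-k}e^{(k+1)/2}\le\left(\frac{4en}{k+1}\right)^{k+1}. \tag{4}
$$

Now apply Theorem 1, using $1+\epsilon\ge2^\epsilon$ for $0\le\epsilon\le1$. The probability that some $f_{\mathbf w}$ of true loss greater than $\epsilon$ makes no error outside $I\cup T$ is at most

$$
\left(\frac{4en}{k+1}\right)^{k+1}2^{-L}\ \le\ \frac{\delta}{2m^2\binom mk\binom{m-k}{t}}, \tag{5}
$$

where we used (2) and $\binom ab\le(ea/b)^b$.

Any violation of (3) produces one of these events, with $T$ the set of errors outside $I$. There are $\binom mk\binom{m-k}t$ choices of $(I,T)$ for each of at most $m^2$ pairs $(k,t)$. Summing (5) over them gives less than $\delta$. ■

We add three comments on the relation to the statement in [1].

1) *Constant.* The right-hand side of (3) is half the bound of [1], whose proof produces logarithms to base 2. Since $1/\ln2<2$, Theorem 3 also implies that bound if its logarithms are read as natural.

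2) *Conditioning.* The statement in [1] takes the probability over the examples outside the compression and error sets. Inequality (5) holds for every fixed value of the examples in those sets, so it covers this formulation too.

3) *Range.* Admissibility is not stated in [1]. However, the binomial sum estimate used there is the standard one for $4n-1\ge k+1$, which is a narrower range, and some restriction is necessary. Take $\mathbf x$ uniform on $[0,1]$, $y\equiv\alpha$, and $\kappa(\mathbf x,\mathbf x')=\mathbb 1(\mathbf x=\mathbf x')$, with $m=100$, $k=99$, and $\delta=1/2$. Almost surely the KMP regressor takes only the values $0$ and $\alpha$, so $t=0$ and its true loss is zero. Yet $L\ln 2\approx-221.9+100.0+10.6<0$. Every inadmissible pair has $k\ge10n$. If the negative logarithm is replaced by zero for these pairs, the bound exceeds 1 and holds trivially.

## IV. EXTENSIONS: SPARSE KERNEL CANONICAL CORRELATION ANALYSIS

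Here an example is a pair of views $(\mathbf x,\mathbf y)$, with measurable kernels $\kappa_x$ and $\kappa_y$. The algorithm of [1] selects a set $I$ of $k$ indices. For each output direction it returns two projections

$$
f_x(\mathbf x)=\sum_{i\in I}u_i\,\kappa_x(\mathbf x_i,\mathbf x),\qquad
f_y(\mathbf y)=\sum_{i\in I}v_i\,\kappa_y(\mathbf y_i,\mathbf y). \tag{6}
$$

*Definition 3 (Paired Loss):* The pair $(f_x,f_y)$ *errs* on $(\mathbf x,\mathbf y)$ if $|f_x(\mathbf x)-f_y(\mathbf y)|>\alpha$. Its true loss $\ell_\alpha(f_x,f_y)$ is the probability of this event.

The family (6) has $2k$ coefficients, whereas [1, Th. 9] states the same bound as for KMP. The factor saved in Theorem 3 pays for the extra dimensions.

*Theorem 4:* Fix $\alpha>0$ and $0<\delta<1$. With probability at least $1-\delta$ over $m$ independent and identically distributed paired examples, the following holds for all admissible $(k,t)$ and all $I$ of size $k$. Every pair (6) that errs on exactly $t$ training examples outside $I$ satisfies

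$$
\ell_\alpha(f_x,f_y)\le\frac{2L}{m-k-t}.
$$

*Proof:* Put $\epsilon=2L/n$. As before, we may assume $\epsilon<1$, so that $s=(k+1)/(4n)\le1$. Fix $I$ and $T$ and condition on their examples. Errors on the other $n$ examples are determined by the $2n$ expressions $\pm(f_x(\mathbf x_j)-f_y(\mathbf y_j))-\alpha$, which are affine in $(\mathbf u,\mathbf v)\in\mathbb R^{2k}$. Theorem 2 gives

$$
N\le s^{-2k}e^{(k+1)/2}\le\left(\frac{4en}{k+1}\right)^{2(k+1)}.
$$

Since $(1+\epsilon)^n\ge2^{2L}$, Theorem 1 bounds the failure probability for $(I,T)$ by the square of the left-hand side of (5). That left-hand side is less than 1, so its square also satisfies (5). The same sum over $(I,T)$ and $(k,t)$ completes the proof. ■

## V. CONCLUSION

The KMP bound follows from estimating the expected number of error patterns on the training sample in two ways. Independence bounds it below by $(1+\epsilon)^n$ times the failure probability, and convexity bounds it above by a polynomial in $n$. The lower bound makes no use of linearity. Theorem 1 can therefore replace the double-sample VC bound in other analyses of hypotheses that are consistent with their training data.

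## REFERENCES

[1] Z. Hussain, J. Shawe-Taylor, D. R. Hardoon, and C. Dhanjal, "Design and generalization analysis of orthogonal matching pursuit algorithms," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[2] Z. Hussain and J. Shawe-Taylor, "Theory of matching pursuit," in *Adv. Neural Inf. Process. Syst. 21*, 2009, pp. 721–728.

[3] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, no. 12, pp. 3397–3415, 1993.

[4] P. Vincent and Y. Bengio, "Kernel matching pursuit," *Mach. Learn.*, vol. 48, pp. 165–187, 2002.

[5] V. N. Vapnik and A. Y. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, no. 2, pp. 264–280, 1971.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension," *J. ACM*, vol. 36, no. 4, pp. 929–965, 1989.

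[7] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, pp. 127–151, 1987.

[8] M. Anthony, "Partitioning points by parallel planes," *Discrete Math.*, vol. 282, pp. 17–21, 2004.

[9] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," Univ. California, Santa Cruz, Tech. Rep., 1986.

[10] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, G. Nivasch, and O. Pele, "Nested barycentric coordinate system as an explicit feature map," arXiv:2002.01999, 2020.

[11] O. Catoni, "Improved Vapnik Cervonenkis bounds," arXiv:math/0410280, 2004.

[12] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," in *Proc. 33rd Conf. Learn. Theory*, 2020.

[13] F. Hellström and G. Durisi, "Fast-rate loss bounds via conditional information measures with applications to neural networks," arXiv:2010.11552, 2020.

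[14] F. Portier, "A uniform relative deviation inequality for VC-subgraph classes," arXiv:2607.11719, version of Nov. 2026.

[15] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, pp. 387–421, 1989.

[16] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, no. 3, pp. 326–334, 1965.
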